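# On the Price of Replacing Scale Hints with Padding for Length Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Position Embedding (PE) supports Length Generalization (LG) by telling a model which tokens each step should read. When this depends on the scale of the instance, one can either pass the scale to the PE as a hint or pad the data so that one scale-invariant PE fits all scales. Hints are known to suffice for every task built from finitely many operators. We determine how much padding is needed to replace them. For tasks of near-linear length whose operators have at most $D$ arguments, the worst-case padded length at scale $N$ is $N^{1+D/(2D+1)+o(1)}$. The lower bound holds for tasks with a single operator. The matching construction uses Behrend's spheres, and it is polynomially shorter than any padding that reveals the scale to every query–key pair. In Position-Only Linear Attentions, the same exponent is the threshold for LG by gradient descent. We also determine the trade-off between hint size and padding, show that unmasked padding can require quadratic length, and give near-linear paddings for the usual arithmetic tasks.

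## I. Introduction

Length Generalization (LG) asks a model trained on small instances of a task to solve larger ones. Whether a Transformer succeeds depends heavily on its Position Embedding (PE) and on the data format [2], [3]. Chen, Liang and Lin [1] describe a PE by its Positional Relation Function (PRF) $\phi(i,j)$, which specifies the query–key pairs that share parameters. In their account, a PE helps when its PRF *characterizes* a circuit for the task. This means that $\phi(i,j)$ tells which operator is applied at $i$ and which of its arguments, if any, sits at $j$.

Such a PRF often does not exist. In the Copy instance $x_1\dots x_n=x_1\dots x_n$, the query at position $i$ must read position $i-n$, and $\phi(i,j)$ does not know $n$. Two remedies appear in [1]. One is to pad the instances, in a format designed by hand for each task. The other is the Scale Hint (SH), which replaces $\phi(i,j)$ by $\phi(i,j,n)$. The hint is proved there to work for every circuit family with a fixed operator set. No comparable theorem is given for padding. This suggests a question:

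> *Can padding always replace the scale hint, and how much padding is needed?*

Consider a task of linear length at scales up to $N$. Giving each scale its own positions works, at quadratic length. A more economical idea is to let the query position and the key position jointly spell out the scale. This cannot go below length of order $N^{3/2}$, because the $N$ scales have $\Omega(N^3)$ query–key pairs in total and each would need its own pair of positions. We show that the optimum is polynomially smaller, and that it is governed by the arity of the operators.

### A. Our Results

Throughout, $D\ge 1$ is a fixed bound on the arity and
$$\alpha=\frac{D}{2D+1}.$$

**Padding in Position-Only Linear Attentions.** We first study the Position-Only Linear Attention (POLA) of [1]. There are tasks with a single nonzero weight on which, at padded length $N^{1+\alpha}$, every POLA fails at almost all output positions (Theorem 1). The same obstruction applies to a softmax head with a linear readout. With a further factor $N^{o(1)}$, gradient descent achieves LG to all scales on every linear task of arity $D$ and near-linear length (Theorem 2).

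**Padding for General Circuits.** The same exponent governs characterizing PRFs. Some tasks with one operator need length greater than $N^{1+\alpha}$, whichever circuits of bounded arity represent them (Theorem 3). Conversely, stretching the instances by a factor $N^{\alpha+o(1)}$ suffices for every task of near-linear length (Theorem 4). The optimal length exponents for $D=1,2,3$ are therefore $4/3$, $7/5$ and $10/7$.

**Extensions.** We also treat hints with few values, fillers that are not masked, and tasks with affine wiring. The table lists the worst-case lengths for tasks of unpadded length $n^{1+o(1)}$.

| Setting | Length at scale $N$ | Source |
|---|---|---|
| Full scale hint | no padding | [1] |
| No hint, masked fillers | $N^{1+\alpha+o(1)}$ | Theorems 3, 4 |
| Hint with $h$ values, masked fillers | $N^{1+o(1)}(N/h)^{\alpha}$ | Theorem 5 |
| No hint, unmasked fillers | $N^{2+o(1)}$ | Theorem 6 |
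| No hint, masked fillers, affine wiring | $N^{1+o(1)}$ | Theorem 7 |

## II. Related Work

**Data Formats and Position Indices.** Inserting blanks [4], sampling increasing position indices [5] and skipping indices [6] all improve extrapolation in experiments. Position coupling chooses indices from the structure of the task [7], and Golowich et al. [8] analyze it for sparse dependencies. Other theory asks what a given class of PEs can express or extrapolate [9], [10], [11]. For example, Wen et al. [10] prove that one layer with a shift-invariant PE cannot copy. Padding has also been studied as computational workspace [12], whereas our fillers compute nothing. We know of no earlier bound on the padding needed when the format and the PE are both chosen optimally.

**Combinatorial Background.** Our problem is an ordered version of finding one graph that contains several given graphs as induced subgraphs [13]. The closest result is due to Gavoille and Jacques [14]. They embed $T$ graphs on $L$ vertices in a graph on $O(\sqrt T\,L)$ vertices, assuming small chromatic number and sublinear pathwidth. Our Lemma 2 gives $T^{\alpha+o(1)}L$ vertices for arbitrary $D$-degenerate graphs, with embeddings that preserve a degeneracy order.

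The test inside our construction is Behrend's sphere argument [15], which underlies the Ruzsa–Szemerédi construction [16] and the multiparty protocols of [17], [18]. Nie, Spiro and Verstraëte [19] combined a Ruzsa–Szemerédi template with random maps to match a counting bound for triangle-free subhypergraphs. That work suggested our mixture of algebraic and random labels. The uniqueness step in the proof of Theorem 1 is Chow's argument for threshold functions [20].

## III. Preliminary

An instance of scale $n$ consists of $L(n)$ tokens, where $L$ is nondecreasing. Following [1], a learning algorithm achieves $(N_0,N)$-LG if, after training on enough instances of scale at most $N_0$, its model agrees with the target on all instances of scale at most $N$.

**Definition 1 (Padding).** A *padding* is a family of strictly increasing maps $p_n:[L(n)]\to\mathbb N$. At scale $n$, the token with index $i$ is placed at position $p_n(i)$, and all other positions hold a filler. The *padded length* up to scale $N$ is
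$$M(N)=\max_{n\le N}p_n(L(n)).$$

The format is supplied to the model and depends only on the scale. Except in Section VI-B, fillers are masked out of attention, so padding is equivalent to skipping position indices. In a POLA this is automatic, because a zero filler contributes nothing. As in [1], the PRF may be chosen with full knowledge of the task, and we allow the same for the padding. In the lower bounds, both may also depend on $N$.

**Notations.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The letters $i,j$ denote token indices, and $u,v$ denote positions after padding. Implied constants may depend on the arities and the number of operators.

## IV. Warmup: Padding in POLAs

A POLA with PRF $\phi$ and parameters $\theta$ maps a real sequence $\tilde x$ to the output
$$\sum_{v\le u}\theta_{\phi(u,v)}\,\tilde x_v$$
at position $u$. We let the target depend on the scale, as it does in Copy.

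**Definition 2 (Linear Task).** A *linear task of arity $D$* is a family of upper triangular matrices $A_n\in\mathbb R^{L(n)\times L(n)}$. Each column has at most $D$ nonzero entries, and the nonzero entries of the family take finitely many distinct values $a_1,\dots,a_S$. On input $x\in\mathbb R^{L(n)}$, the target at index $i$ is $x^\top A_ne_i$. The model receives $x$ padded with zeros, and its answer is read at position $p_n(i)$.

The number $S$ is the Linear Representation Complexity of [1], taken over all scales. Our lower bounds use the following family, for which $S=1$.

**Definition 3 (Random Selection).** Let $m(n)=n\lceil\log^2n\rceil$ for $n\ge D$, let $m(n)=0$ otherwise, and put $L(n)=n+1+m(n)$. A *query* is a pair $(n,i)$ with $n<i<L(n)$. For each query, choose a $D$-element set $I_{n,i}\subseteq[n]$ uniformly and independently. The associated linear task has target $\sum_{j\in I_{n,i}}x_j$ at each query and target $0$ at all other indices. We write $\mathcal Q_N$ for the set of queries with $N/2<n\le N$.

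Given a padding, a score $w:\mathbb N^2\to\mathbb R$ *locates* the query $(n,i)$ if
$$w(p_n(i),p_n(j))>w(p_n(i),p_n(j'))\qquad\text{for all }j\in I_{n,i},\ j'\in[n]\setminus I_{n,i}.$$
With a scale hint, the task needs no padding and only two PRF values. Without one, too little padding prevents even an arbitrary real score from ranking the keys correctly.

**Theorem 1.** *With probability one, the following holds for all sufficiently large $N$. Under any padding with $M(N)\le N^{1+\alpha}$, every score locates less than a $1/\log N$ fraction of $\mathcal Q_N$.*

*Consequently, every POLA errs by at least $1/2$ on some unit-vector input at more than a $1-1/\log N$ fraction of these queries. In particular, no PE and no learning algorithm achieve $(N_0,N)$-LG under such a padding.*

**Remark 1.** The theorem also applies to a softmax head with a linear readout, of any width and with any scale-invariant PE. At position $u$, such a model outputs $1$ exactly when
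$$\beta+\frac{\sum_{v\le u}e^{a_v}\gamma_v}{\sum_{v\le u}e^{a_v}}>0.$$
Here $\beta$ depends on $(u,\tilde x_u)$, while $a_v$ and $\gamma_v$ depend on $(u,v,\tilde x_u,\tilde x_v)$. Clearing the denominator gives the condition $\sum_v\psi(u,v,\tilde x_u,\tilde x_v)>0$, where $\psi=e^{a_v}(\beta+\gamma_v)$.

Suppose the model outputs $\bigwedge_{j\in I_{n,i}}x_j$ at the query $(n,i)$ for all $x\in\{0,1\}^{L(n)}$. Compare the indicator vectors of $I_{n,i}$ and $(I_{n,i}\setminus\{j\})\cup\{j'\}$. The first is accepted and the second rejected, so the score $w(u,v)=\psi(u,v,0,1)-\psi(u,v,0,0)$ locates the query.

A subpolynomial factor beyond the length in Theorem 1 is enough for exact LG.

**Theorem 2.** *Consider a linear task of arity $D$ whose values $a_1,\dots,a_S$ all occur at scales at most $N_0$. There are a padding satisfying*
$$M(N)\le L(2N)\,N^{\alpha}e^{O(\sqrt{\log N})}\qquad\text{for all }N\ge2\tag{1}$$
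*and a PRF with $S+1$ values that have the following property. Suppose the training inputs span $\mathbb R^{L(n)}$ for each $n\le N_0$. Then gradient descent on the squared loss, started at $0$ with a sufficiently small step size, converges to a POLA that is exact at every scale.*

## V. Padding for General Circuits

### A. Additional Concepts

We restate the circuit formalism of [1], indexing each gate by the query that produces it.

**Definition 4 (Circuit Family).** Let $G$ be a finite set of operators on an alphabet, each with at most $D$ arguments. In a *circuit family of arity $D$*, the tokens $z_1,\dots,z_{L(n)}$ at scale $n$ consist of a prompt followed by generated tokens. An index $i$ is a *query* if $z_{i+1}$ is generated. In that case
$$z_{i+1}=g_{n,i}\big(z_{\pi_n(i,1)},z_{\pi_n(i,2)},\dots\big),$$
where $g_{n,i}\in G$ and the *parents* $\pi_n(i,r)\in[i]$ are distinct. For $j\le i$, the *role* of $(i,j)$ at scale $n$ is $(g_{n,i},r)$ if $j=\pi_n(i,r)$, and $(g_{n,i},\infty)$ if $j$ is not a parent.

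The least number of operators needed for a task is its Sequential Representation Complexity (SRC).

**Definition 5 (Characterization after Padding).** A PRF $\phi$ *characterizes* a padded circuit family if the role of $(i,j)$ at scale $n$ is a function of $\phi(p_n(i),p_n(j))$ alone.

For $p_n(i)=i$, this is the requirement of [1], imposed on the generated tokens. Call a padding *consistent* if no pair of positions receives two different roles. A characterizing PRF exists exactly when the padding is consistent. In that case the role itself can serve as the PRF value, with one more value for unused pairs.

**Example 1 (Copy).** Let $K$ be the power of two with $n\le K<2n$. Put $x_j$ at position $j$, the separator at $2K$, and the $k$-th output at $2K+k$. A query at position $u$ then always reads position $u-2^{\lfloor\log_2u\rfloor}+1$. So Copy needs no hint at padded length below $5n$, and no target length has to be fixed in advance.

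### B. Limitations of Padding

Small SRC does not guarantee a short padding. With the sets of Definition 3, define the *random conjunction task* as follows. Its prompt is $x_1,\dots,x_n\in\{0,1\}$ followed by a separator, and its generated tokens are
$$z_{i+1}=\bigwedge_{j\in I_{n,i}}x_j\qquad(n<i<L(n)).$$
The task uses one operator of arity $D$ and has length $O(n\log^2n)$.

**Theorem 3.** *With probability one, the following holds for every $D'$ and all sufficiently large $N$. Suppose circuits of arity at most $D'$ compute the random conjunction task up to scale $N$, and a PRF characterizes them after padding. Then $M(N)>N^{1+\alpha}$.*

The PRF may take any number of values, and the circuits may use other operators and reuse earlier outputs. The bound is therefore a property of the task.

### C. Capabilities of Padding

**Theorem 4.** *Every circuit family of arity $D$ has a padding that satisfies (1) and is characterized, at all scales simultaneously, by a PRF with at most $|G|(D+1)+1$ values.*

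We describe the idea for $D=1$ and $T$ scales. Reserve an interval of positions for each token index. The place that a token takes inside its interval acts as a label which the PRF can see.

Let $R\approx T^{1/3}$. Give each scale two random names $\zeta,\zeta'$, and give each index $j$ a random hash $\eta_j$, all from a set of $R$ integer vectors. A key displays $\zeta'$. A query with parent $j^*$ displays $\zeta+\eta_{j^*}$. When the PRF examines a key $j$, it subtracts $\eta_j$ from the query's label and obtains a guess for $\zeta$. A few inner products, also stored in the labels, let it test this guess without error.

If the guess is wrong, then $j$ is not the parent, and the PRF needs to know nothing more. If the guess is right, the PRF has learned three quantities, $\zeta$, $\zeta'$ and $\eta_{j^*}$, from two labels. Since $R^3\approx T$, these almost determine the scale. The saving comes from revealing the scale only to the small fraction of pairs that may need it. For arity $D$, two labels with about $R^D$ values each yield $2D+1$ such quantities, which gives the exponent $\alpha$. Appendix A contains the full construction.

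## VI. Extensions

### A. Coarse Scale Hints

A hint need not specify the scale exactly. A *hint with $h$ values* is a map $\chi:[N]\to[h]$, and the PRF then has the form $\phi(u,v,\chi(n))$.

**Theorem 5.** *Let $N\ge2$ and $1\le h\le N$.*

*(a) Every circuit family of arity $D$ can be characterized up to scale $N$ using a hint with $h$ values and a padding with*
$$M(N)\le L(N)\,(N/h)^{\alpha}e^{O(\sqrt{\log N})}.$$

*(b) If such a hint is allowed in Theorem 3, then $M(N)>N(N/h)^\alpha$. For all sufficiently large $N$, this holds simultaneously for every $h$.*

In the worst case, and up to lower-order terms, each bit of hint therefore saves $D/(2D+1)$ bits of position index.

### B. Unmasked Fillers

The zero fillers in the experiments of [1] are ordinary tokens, so the PRF itself must keep irrelevant ones out of the computation. To model this, give the pair $(p_n(i),v)$ the role $(g_{n,i},\infty)$ whenever $i$ is a query and $v<p_n(i)$ holds a filler at scale $n$. Assigning disjoint positions to the scales still works, with $M(N)=\sum_{n\le N}L(n)$. In the worst case, this is optimal up to logarithmic factors.

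**Theorem 6.** *With unmasked fillers, the conclusion of Theorem 3 improves to $M(N)>N^2$.*

### C. Affine Tasks

Call a circuit family *affine* if every triple $(i,j,n)$ with $j$ a parent of $i$ at scale $n$ lies on one of finitely many planes
$$ai+bj+cn=e,\qquad a,b,c,e\in\mathbb Z,\quad b\ne0.$$
The standard circuits for the tasks in [1] are affine. These are Copy, Reverse, Shift, Parity with chain of thought, Addition, Multiplication and Division by one digit, and the Select tasks. For affine families, the protocol of Chandra, Furst and Lipton [17] gives a much shorter padding.

**Theorem 7.** *Every affine circuit family with $L(n)\le n^{O(1)}$ has an explicit consistent padding with $M(N)\le L(2N)\,e^{O(\sqrt{\log N})}$ for all $N\ge2$. The implied constant depends on the family.*

## VII. Conclusion

Padding can always replace the scale hint. In the worst case, it stretches near-linear instances by a factor $N^{D/(2D+1)+o(1)}$. The number of operators plays no part in this exponent, since one operator already attains it. What matters is the arity, the regularity of the wiring across scales, and whether fillers are masked.

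**Future Work.** Our hard tasks are random, and an explicit task that needs polynomial stretch would be of interest. A factor $e^{O(\sqrt{\log N})}$ separates our bounds. The learning guarantee is proved for POLAs only. The lower bounds cover characterizing PRFs and the one-layer models of Section IV. They do not cover deep Transformers, fillers that hold intermediate results, or non-monotone position indices.

## Appendix A. Separating Labels

A *wiring* on $[L]$ assigns to some of the indices $i$ an operator in $G$ and a list of at most $D$ distinct parents in $[i]$. Roles are defined as in Definition 4. A circuit with at most $L$ tokens is a wiring on $[L]$.

Consider $T$ wirings on $[L]$, indexed by $s$. Labels $c_s(i)$ are *separating* if, for all $s,t,r$ and all $j<i$,
$$\pi_s(i,r)=j,\quad c_s(i)=c_t(i),\quad c_s(j)=c_t(j)\quad\Longrightarrow\quad\pi_t(i,r)=j.\tag{2}$$
Their *cost* is the number of distinct pairs $(i,c_s(i))$.

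**Lemma 1.** *Separating labels of cost $B$ yield a consistent padding of length at most $(|G|+1)(D+1)B$.*

*Proof.* Extend $c_s(i)$ by the operator at $i$, if there is one, and by the slot $r$ with $\pi_s(i,r)=i$, if there is one. List all distinct pairs (index, extended label) in order of index, breaking ties arbitrarily. Let $p_s(i)$ be the rank of the pair belonging to $s$ and $i$. Each $p_s$ is strictly increasing, and the length bound holds.

Suppose $s$ and $t$ use the same pair of positions. They then use it for the same indices $j\le i$, and their extended labels agree at both indices. In particular, their operators at $i$ agree. If $j=i$, the slot of $j$ agrees because it is part of the extended label. If $j<i$, it agrees by (2), applied to $(s,t)$ and to $(t,s)$. ∎

**Lemma 2.** *Any $T\ge2$ wirings on $[L]$ have separating labels of cost at most $L\,T^\alpha e^{O(\sqrt{\log T})}$. The implied constant depends only on $D$.*

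*Proof.* Condition (2) does not involve parents equal to $i$, so we regard such slots as undefined. Put
$$d=\lceil\sqrt{\log T}\rceil,\qquad q=\big\lceil T^{1/((2D+1)d)}\big\rceil,\qquad V=\{0,\dots,q-1\}^d,\qquad R=|V|.$$
Then $T^{1/(2D+1)}\le R\le2^dT^{1/(2D+1)}$ and $q\le2e^{\sqrt{\log T}}$.

*Step 1: preliminary labels.* For each $s$, color the indices greedily in increasing order. This gives a map $\kappa_s:[L]\to[D+1]$ under which no index has the color of one of its parents.

Choose vectors $\eta_j$ for $j\in[L]$, and vectors $\zeta_s^{\kappa,r}$ for all $s$, $\kappa\in[D+1]$ and $r\in[D]$. All are independent and uniform in $V$. Define
$$\xi_s(i,r)=\zeta_s^{\kappa_s(i),r}+\eta_{\pi_s(i,r)}\in\mathbb Z^d,$$
where the second term is $0$ if the slot is undefined. The preliminary label $b_s(i)$ records:

1. the color $\kappa_s(i)$ and the set of defined slots at $i$;
2. the vectors $\xi_s(i,r)$ and the numbers $\langle\xi_s(i,r),\zeta_s^{\kappa_s(i),r}\rangle$, for all $r\in[D]$;
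3. the numbers $\|\zeta_s^{\kappa,r}\|^2$ and $\langle\eta_i,\zeta_s^{\kappa,r}\rangle$, for all $\kappa$ and $r$.

Each of the $D$ recorded vectors has at most $2^dR$ possible values. Each of the $O(D^2)$ recorded numbers is an integer in $[0,2dq^2)$. The number of possible labels is therefore at most
$$(D+1)\,2^D\,(2^dR)^D\,(2dq^2)^{O(D^2)}\le T^\alpha e^{O(\sqrt{\log T})}.\tag{3}$$

*Step 2: the sphere test.* Suppose that
$$\pi_s(i,r)=j,\qquad b_s(i)=b_t(i),\qquad b_s(j)=b_t(j).\tag{4}$$
By item 1, the parent $j^*=\pi_t(i,r)$ is defined. We claim that $\eta_j=\eta_{j^*}$.

Let $\kappa=\kappa_s(i)=\kappa_t(i)$ and $\xi=\xi_s(i,r)=\xi_t(i,r)$. Write $\zeta=\zeta_s^{\kappa,r}$ and $\zeta'=\zeta_t^{\kappa,r}$. Equality of the labels at $i$ gives $\langle\xi,\zeta\rangle=\langle\xi,\zeta'\rangle$ and $\|\zeta\|^2=\|\zeta'\|^2$. Equality at $j$ gives $\langle\eta_j,\zeta\rangle=\langle\eta_j,\zeta'\rangle$. Since $\zeta=\xi-\eta_j$,
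$$\langle\zeta,\zeta'\rangle=\langle\xi-\eta_j,\zeta'\rangle=\langle\xi-\eta_j,\zeta\rangle=\|\zeta\|^2=\|\zeta'\|^2.$$
Hence $\|\zeta-\zeta'\|^2=0$. The claim follows from $\zeta+\eta_j=\xi=\zeta'+\eta_{j^*}$.

*Step 3: few false parents.* Fix $(t,i,r)$ with $j^*=\pi_t(i,r)$ defined. Let $J(t,i,r)$ be the set of indices $j\ne j^*$ for which (4) holds with some $s$. Such an $s$ differs from $t$. By Step 2 and item 2, condition (4) implies
$$\begin{aligned}
\eta_j&=\eta_{j^*},\\
\zeta_s^{\kappa_s(i),r'}&=\xi_t(i,r')-\eta_{\pi_s(i,r')}&&(r'\in[D]),\\
\zeta_s^{\kappa_s(j),r'}&=\xi_t(j,r')-\eta_{\pi_s(j,r')}&&(r'\in[D]).
\end{aligned}\tag{5}$$
Because $j$ is a parent of $i$ in $s$, we have $\kappa_s(i)\ne\kappa_s(j)$. So the last two lines prescribe $2D$ distinct random vectors belonging to $s$. Their right-hand sides depend only on the vectors $\eta$ and the vectors $\zeta_t$.

Fix $\lambda$ wirings whose $r$-th parents at $i$ are pairwise distinct and different from $j^*$. The first line of (5) holds for all of them with probability $R^{-\lambda}$. Conditionally on all vectors $\eta$ and $\zeta_t$, the other lines hold for all of them with probability at most $R^{-2D\lambda}$. Since $R^{2D+1}\ge T$, a union bound gives
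$$\Pr\big[\,|J(t,i,r)|\ge\lambda\,\big]\le\binom T\lambda T^{-\lambda}\le\frac1{\lambda!}.$$

Take $\lambda=1+\lceil\log_2(DT^2)\rceil$, so that $\lambda!\ge2^{\lambda-1}\ge DT^2$. Call $i$ *bad* if $|J(t,i,r)|\ge\lambda$ for some $t$ and $r$, and *good* otherwise. Each index is bad with probability at most $1/T$. Fix a choice of the vectors with at most $L/T$ bad indices.

*Step 4: removing the false parents.* At a bad index, set $c_s(i)=s$. The bad indices contribute at most $L$ to the cost.

Now let $i$ be good, and fix $r$. Number the distinct values of $\pi_s(i,r)$, as $s$ varies, by an injection $\nu$ into $[T]$. For each $t$ with $j^*=\pi_t(i,r)$ defined, the product
$$\prod_{j\in J(t,i,r)}|\nu(j)-\nu(j^*)|$$
is a positive integer at most $T^\lambda$. By Chebyshev's estimate, the product of the primes up to $y\ge2$ is $e^{\Omega(y)}$. Hence some prime $\mu=O(\lambda\log T)=O(\log^2T)$ divides none of the differences. Form $c_t(i)$ by appending the pair $(\mu,\ \nu(j^*)\bmod\mu)$ to $b_t(i)$, once for each defined slot. This multiplies (3) by $O(\log^{4D}T)$, so the total cost is as claimed.

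It remains to check (2). Assume its hypotheses. If $i$ is bad, then $s=t$ and we are done. Suppose $i$ is good. At every index, equal final labels imply equal preliminary labels, so (4) holds. If $j\ne j^*$, then $j\in J(t,i,r)$. But $s$ and $t$ appended the same pair for slot $r$, so $\nu(j)\equiv\nu(j^*)\pmod\mu$. This contradicts the choice of $\mu$. Therefore $j=j^*$. ∎

## Appendix B. Proofs

In the lower bounds we write $\ell=\log N$, and we use $\binom ab\le(ea/b)^b$. We have $|\mathcal Q_N|=\Theta(N^2\ell^2)$. For any $K$ queries in $\mathcal Q_N$, the probability that their sets take prescribed values is at most
$$\binom{\lfloor N/2\rfloor}{D}^{-K}=O(N^{-D})^K.\tag{6}$$

### A. Proof for Theorem 1

Put $M=\lfloor N^{1+\alpha}\rfloor$ and $K=\lceil|\mathcal Q_N|/\ell\rceil=\Theta(N^2\ell)$. Suppose that, under some padding of length at most $M$, a score $w$ locates every query in a set $\mathcal G\subseteq\mathcal Q_N$ of size $K$. Record the following description.

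1. The set $\mathcal G$. There are at most $(e\ell)^K$ choices.
2. The positions $p_n(j)$ for $N/2<n\le N$ and $j\in[n]$. There are at most $M^{N^2}=O(1)^K$ choices.
3. The set $\{(n,p_n(i)):(n,i)\in\mathcal G\}$. There are at most $\binom{NM}K=O(N^\alpha/\ell)^K$ choices. Since each $p_n$ is increasing, this set and $\mathcal G$ determine the position of every query in $\mathcal G$.
4. The multiset of the $DK$ pairs $(p_n(i),p_n(j))$ with $(n,i)\in\mathcal G$ and $j\in I_{n,i}$. There are at most $\binom{M^2+DK}{DK}=O(N^{2\alpha}/\ell)^{DK}$ choices.

The description determines the sets $I_{n,i}$ on $\mathcal G$, although it does not contain $w$. To see this, let $D$-element sets $I'_{n,i}\subseteq[n]$ produce the same multiset under the same positions. Summing $w$ over the multiset gives
$$\sum_{(n,i)\in\mathcal G}\ \sum_{j\in I_{n,i}}w(p_n(i),p_n(j))=\sum_{(n,i)\in\mathcal G}\ \sum_{j\in I'_{n,i}}w(p_n(i),p_n(j)).$$
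For a located query, $I_{n,i}$ is the unique $D$-element set that maximizes the inner sum. Hence $I'_{n,i}=I_{n,i}$ throughout $\mathcal G$.

Since $(2D+1)\alpha=D$, there are $O(N^D/\ell^D)^K$ descriptions. By (6), the probability that any padding and score locate $K$ queries is $O(\ell^{-D})^K$. This is summable in $N$, so the Borel–Cantelli lemma proves the first statement.

For a POLA, take $w(u,v)=\theta_{\phi(u,v)}$. At a query that is not located, there are $j\in I_{n,i}$ and $j'\in[n]\setminus I_{n,i}$ such that the output on $e_j$ is at most the output on $e_{j'}$. The targets are $1$ and $0$, so one of the two errors is at least $1/2$. ∎

### B. Proof for Theorem 2

Regard $A_n$ as a wiring. The parents of $i$ are the nonzero rows of column $i$, and the operator is the list of their entries. There are finitely many such lists. The proof for Theorem 4 below applies to arbitrary wirings and gives a consistent padding that satisfies (1).

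Put $a_0=0$. The role of $(i,j)$ determines $(A_n)_{ji}$. By consistency, we may therefore set $\phi(p_n(i),p_n(j))=\sigma$ whenever $j\le i$ and $(A_n)_{ji}=a_\sigma$. Set $\phi=0$ on unused pairs. With $\theta=a=(a_0,\dots,a_S)$, the POLA is exact at every scale.

Let $X_n$ be the finite set of training inputs at scale $n$. The loss is
$$\sum_{n\le N_0}\ \sum_{x\in X_n}\ \sum_{i\le L(n)}\Big(\sum_{j\le i}(\theta-a)_{\phi(p_n(i),p_n(j))}\,x_j\Big)^2.$$
This is a quadratic form in those coordinates of $\theta-a$ whose PRF values occur in training. Since each $X_n$ spans $\mathbb R^{L(n)}$, the form vanishes only when all these coordinates vanish. It is thus positive definite, and gradient descent with a sufficiently small step size drives these coordinates to zero.

The values $1,\dots,S$ occur in training by assumption. If the value $0$ does not occur, then $\theta_0$ stays at its initial value $0=a_0$. In either case $\theta\to a$. ∎

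### C. Proof for Theorem 3

We allow a hint $\chi$ with $h\le N$ values, which also proves Theorem 5(b). Fix $D'$, and put
$$k=(N/h)^\alpha,\qquad M=\lfloor Nk\rfloor,\qquad K=|\mathcal Q_N|.$$
Suppose circuits of arity at most $D'$ compute the task and are characterized under a padding of length at most $M$.

We first claim that, for each query $(n,i)$, one of the following holds:

- every element of $I_{n,i}$ is a parent;
- some parent is an earlier output $z_{i'+1}$ with $I_{n,i'}=I_{n,i}$.

Suppose $j\in I_{n,i}$ is not a parent. The indicator vectors of $I_{n,i}$ and $I_{n,i}\setminus\{j\}$ give different values of $z_{i+1}$, so some parent differs between these two inputs. That parent must be an earlier output $z_{i'+1}$. All outputs vanish on the second input, so $z_{i'+1}=1$ on the first. Hence $I_{n,i'}\subseteq I_{n,i}$, and the sets are equal because both have size $D$. This proves the claim.

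Call the $D$ parents in the first case, or otherwise one parent as in the second case, the *witnesses* of the query. Record the following description for the scales $N/2<n\le N$.

1. The hints and the positions of the input bits. There are at most $h^NM^{N^2}=O(1)^K$ choices.
2. The set $\{(n,p_n(i)):(n,i)\in\mathcal Q_N\}$. There are at most $\binom{NM}K=O(k/\ell^2)^K$ choices.
3. For each query, the set of slots that hold its witnesses. There are at most $2^{D'K}$ choices.
4. The set $E$ of tuples $\big(\chi(n),p_n(i),p_n(\pi_n(i,r)),r\big)$, over all queries and their witness slots. Since $|E|\le DK$, there are at most $\binom{D'hM^2+DK}{DK}=O(hk^2)^{DK}$ choices.

Items 1 and 2 determine $p_n(j)$ for all $j<L(n)$. For a witness slot $r$, the parent $\pi_n(i,r)$ is the unique $j\le i$ with $(\chi(n),p_n(i),p_n(j),r)\in E$. Indeed, membership means that some scale with the same hint assigns slot $r$ to this pair of positions. Characterization then forces scale $n$ to do the same.

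The description therefore determines all witnesses. It then determines the sets $I_{n,i}$, in increasing order of $i$.

The number of descriptions is
$$O\big(h^Dk^{2D+1}/\ell^2\big)^K=O\big(N^D/\ell^2\big)^K.$$
By (6), such circuits, hint and padding exist with probability $O(\ell^{-2})^K$, uniformly in $h$. The sum over all $N$ and all $h\le N$ converges. Apply the Borel–Cantelli lemma, and intersect the resulting events over the countably many values of $D'$. Theorem 3 is the case $h=1$. ∎

### D. Proof for Theorem 4

Split the scales into blocks $[2^b,2^{b+1})$ for $b\ge0$. The first block has one scale and needs no padding. For each later block, Lemmas 1 and 2 give a consistent padding of length at most
$$L(2^{b+1})\,2^{b\alpha}e^{O(\sqrt b)}.$$
Place these paddings in consecutive disjoint intervals of positions. Different blocks share no position, so the combined padding is consistent.

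The scales up to $N$ occupy at most $1+\log_2N$ blocks, each with $2^b\le N$. Summing their lengths gives (1). Finally, take the role as the PRF value, with one extra value for unused pairs. ∎

### E. Proof for Theorem 5

For (a), split $[N]$ into at most $h$ groups of at most $\lceil N/h\rceil\le2N/h$ scales, and let the hint name the group. Apply Lemmas 1 and 2 to each group with $L=L(N)$. A group with one scale needs no padding. All groups may use the same positions, because the PRF sees the hint.

Part (b) was proved together with Theorem 3. ∎

### F. Proof for Theorem 6

Follow the proof for Theorem 3, with $h=1$ and $M=N^2$. A query at position $u$ now assigns a role to every position $v\le u$. Thus two scales with a query at $u$ have their $r$-th parents at the same position.

We may therefore replace item 4 by a partial map $[M]\times[D']\to[M]$ that gives this position. There are $(M+1)^{D'M}=O(1)^K$ such maps. Items 1 and 3 still have $O(1)^K$ choices, and item 2 has $O(N/\ell^2)^K$ choices.

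The description again determines all sets $I_{n,i}$ on $\mathcal Q_N$. By (6), such circuits and padding exist with probability $O(N^{1-D}/\ell^2)^K$. This is summable, and we conclude as before. ∎

### G. Proof for Theorem 7

By Lemma 1 and the block construction in the proof for Theorem 4, it suffices to treat a block of scales $[T,2T)$ with $T\ge2$. We give separating labels that take $e^{O(\sqrt{\log T})}$ values.

Let $Q=1+\max\{2T,L(2T)\}=T^{O(1)}$, and put $d=\lceil\sqrt{\log Q}\rceil$ and $q=\lceil Q^{1/d}\rceil$. For an integer $0\le y<Q$, write $\vec y\in\{0,\dots,q-1\}^d$ for its vector of base-$q$ digits.

For each parent $j=\pi_s(i,r)$, choose one of the planes $(a,b,c,e)$ that contain $(i,j,s)$, and set
$$\gamma=a\vec i+b\vec j+c\vec s.$$
The coordinates of $\gamma$ are $O(q)$ in absolute value and satisfy $\sum_{k=0}^{d-1}\gamma_kq^k=e$. Given the plane, each coordinate is determined modulo $q$ by the earlier ones. Hence $\gamma$ has $O(1)^d$ possible values.

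The label of $i$ at scale $s$ records $\|\vec s\|^2$ and $\langle\vec i,\vec s\rangle$. For each defined slot, it also records the plane, the vector $\gamma$ and the number $\langle\gamma,\vec s\rangle$. The number of possible labels is
$$O(1)^d\,(dq^2)^{O(1)}=e^{O(\sqrt{\log T})}.$$

Suppose that the labels of $s$ and $t$ agree at $i$ and at $j=\pi_s(i,r)$. Then both scales use the same plane and the same $\gamma$ in slot $r$. If $c=0$, the plane determines the parent from $i$, because $b\ne0$. So $\pi_t(i,r)=j$.

If $c\ne0$, the recorded inner products give
$$c\,\langle\vec s,\vec t\,\rangle=\langle\gamma-a\vec i-b\vec j,\ \vec t\,\rangle=\langle\gamma-a\vec i-b\vec j,\ \vec s\,\rangle=c\,\|\vec s\|^2.$$
Together with $\|\vec s\|^2=\|\vec t\,\|^2$, this yields $\|\vec s-\vec t\,\|^2=0$, so $s=t$. In both cases (2) holds. ∎
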